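# Generalization Error of Nonconvex β-SVC with Polynomial Kernels of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** β-SVC, also known as Extended ν-SVC, minimizes the conditional value-at-risk (β-CVaR) of the negative margin. For large β it is a nonconvex problem, and Takeda asked which kernels suit that case. We determine what nonconvex β-SVC learns when the degree of a polynomial kernel grows with the sample size.

The classifier behaves like a randomized rule. For noisy data in any dimension, it is inconsistent at every fixed β inside the nonconvex range. Its value-at-risk changes sign when $1-\beta$ equals the asymptotic error of the nearest neighbor rule, and at that parameter its own test error converges to the nearest neighbor error. We also obtain the exact limit of the test error over the whole nonconvex range. This formula holds for all one-dimensional distributions on $[-1,1]$ satisfying Szegő's condition, and for a class of multidimensional distributions with an arbitrary Bayes boundary.

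**Keywords:** extended ν-SVM, conditional value-at-risk, polynomial kernel, nearest neighbor error, extremal polynomials

## 1 Introduction

Let $(\boldsymbol x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in M:=\{1,\dots,m\}$, be independent examples from a distribution $P$. The test error of a classifier $h$ is $R[h]=P\{h(\boldsymbol x)\ne y\}$. We write
$$\eta(\boldsymbol x)=P\{y=1\mid\boldsymbol x\},\qquad \varepsilon=\min\{\eta,1-\eta\},\qquad h_B=\mathrm{sign}(2\eta-1),$$
with $\mathrm{sign}(0)=1$. The Bayes rule $h_B$ has error $R^*=E[\varepsilon]$, and
$$R[h]=R^*+E[(1-2\varepsilon)\mathbf 1\{h\ne h_B\}].\tag{1}$$
The error of the nearest neighbor rule converges to $R_{NN}=2E[\varepsilon(1-\varepsilon)]\le 2R^*$ (Cover and Hart [4]).

The ν-SVC of Schölkopf et al. [13] returns a trivial solution when the classes overlap and ν is small. Perez-Cruz et al. [10] removed this restriction by fixing the norm of the weight vector. Gotoh and Takeda [6] arrived at the same model, with $\nu=1-\beta$, by minimizing β-CVaR [11]. The model reduces to ν-SVC for β below a threshold $\bar\beta$, and is nonconvex above it. Algorithms for the nonconvex case, and experiments in which it improves on ν-SVC, are found in [3, 10, 17].

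Takeda [16] kernelized the nonconvex problem and left the choice of the kernel open. The error analysis of [16, 17] depends on the sign of the value-at-risk (β-VaR) of the solution. Up to a complexity term, $1-\beta$ is an upper bound for $R[h]$ when β-VaR is negative, and a lower bound when it is positive. These bounds do not say where the sign changes or which error is attained. For the convex model with a universal kernel, Steinwart [14] showed that ν slightly above $2R^*$ gives nearly the Bayes error.

We ask which classifier the nonconvex problem learns when the kernel becomes rich enough to approximate the Bayes rule. Table 1 gives the part of the answer that holds in every dimension.

Table 1: β-SVC with a polynomial kernel of growing degree, when $0<\varepsilon<1/2$

| $\nu=1-\beta$ | problem | β-VaR | limit points of $R[h]$ |
|---|---|---|---|
| $\nu>2R^*$ | convex | negative | at most $\nu-R^*$ (cf. [14]) |
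| $R_{NN}<\nu<2R^*$ | nonconvex | negative | above $R^*$, at most $(\nu+R_{NN})/2$ |
| $\nu=R_{NN}$ | nonconvex | – | $R_{NN}$ |
| $\nu<R_{NN}$ | nonconvex | positive | above $R^*$, at least $(\nu+R_{NN})/2$ |

Our main result, Theorem 4.6, gives the exact limit of $R[h]$ under further assumptions. Its simplest case has one attribute with the arcsine distribution, and labels obtained from an arbitrary rule by flipping with constant probability ε. Then, for $0<\nu<2\varepsilon$,
$$R[h]\ \to\ \varepsilon+\frac{1-2\varepsilon}{\pi}\arccos\left(\frac12\cos\frac{\pi\nu}{2(1-\varepsilon)}-\frac12\cos\frac{\pi\nu}{2\varepsilon}\right).\tag{2}$$
The excess error is not overfitting, since the training error has the same limit. It arises because the cheapest way to satisfy the norm constraint is to oscillate rapidly.

The proof reduces β-SVC to an extremal problem for polynomials with a fixed leading coefficient. For weighted $L^p$ norms such problems are classical; see [15], [7] and, for recent work, [1]. Here the loss is asymmetric, it contains a margin variable, and we need the distribution of the values of the minimizer. We obtain it by extending a moment inequality of Baernstein, Laugesen and Pritsker [2].

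Section 2 formulates the problem and locates $\bar\beta$. Section 3 proves the nonconvex rows of Table 1. Section 4 derives the exact limit, and Section 5 evaluates it for an example.

## 2 β-SVC with Polynomial Kernel

Throughout, the distribution μ of $\boldsymbol x$ has a density and compact support χ, and $\nu=1-\beta\in(0,1)$ is fixed. Let $\Pi_d$ be the space of real polynomials of degree at most $d$, and let $r=\dim\Pi_d$. The degree $d=d_m$ satisfies
$$d\to\infty,\qquad r/m\to0.$$
We write $T_j$ for the Chebyshev polynomials and $C$ for constants independent of $d$ and $m$.

### 2.1 Formulation

We use the kernel
$$k(\boldsymbol x,\boldsymbol x')=(1+\langle\boldsymbol x,\boldsymbol x'\rangle)^d-1=\langle\Phi(\boldsymbol x),\Phi(\boldsymbol x')\rangle .$$
The constant feature is removed because it could cancel the intercept and make the zero function feasible.

Kernelized β-SVC [16, Problem (7)] minimizes the empirical β-CVaR of $-yg(\boldsymbol x)$ over $g=\langle\boldsymbol w,\Phi\rangle+b$, where $\boldsymbol w$ is a unit vector in the span of the $\Phi(\boldsymbol x_i)$. For $m\ge r$ this span is almost surely the whole feature space. If $g=\sum_\gamma c_\gamma\boldsymbol x^\gamma$, then
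$$\|\boldsymbol w\|^2=\|g\|_d^2:=\sum_{1\le|\gamma|\le d}c_\gamma^2\Big/\binom d\gamma,\qquad \binom d\gamma=\frac{d!}{\gamma!\,(d-|\gamma|)!}.\tag{3}$$
After multiplying the objective by ν, the problem is
$$\min_{g\in\Pi_d,\ \alpha\in\mathbb R}\ F_m(g,\alpha):=\nu\alpha+\frac1m\sum_{i\in M}[-y_ig(\boldsymbol x_i)-\alpha]^+\quad\text{subject to}\quad\|g\|_d=1.\tag{4}$$
The classifier is $\mathrm{sign}(g)$. The minimum β-CVaR, denoted by $\phi_m^*$, is the optimal value divided by ν. The β-VaR of $g$ is the smallest minimizer of $F_m(g,\cdot)$ [11].

The convex case is $\phi_m^*<0$ and the nonconvex case is $\phi_m^*\ge0$. An optimal solution exists if each class contains at least $\nu m/2$ examples [6, 16]. When $\nu<2R^*$, this holds almost surely for large $m$.

Let $F$ denote $F_m$ with the sample mean replaced by the expectation. Let $\Delta_m$ be the supremum of the absolute difference between empirical and true probabilities over the sets
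$$\{-yg(\boldsymbol x)>t,\ yp(\boldsymbol x)>t'\},\qquad\{-yg(\boldsymbol x)\ge t,\ yp(\boldsymbol x)>t'\},$$
where $g,p\in\Pi_d$ and $t,t'\in\mathbb R$. These are intersections of two half-spaces in $r$ coordinates, so their VC dimension is $O(r)$. The Vapnik–Chervonenkis inequality [5] and the Borel–Cantelli lemma give $\Delta_m\to0$ almost surely.

### 2.2 Convex and Nonconvex Cases

The next proposition shows that $1-\bar\beta\to2R^*$. Part (i) is the counterpart of the bound of [14] in our setting.

**Proposition 2.1** *The following hold almost surely.*

*(i) If $\nu>2R^*$, then (4) has feasible points with negative objective value for all large $m$. Any sequence of them satisfies $\limsup R[\mathrm{sign}(g)]\le\nu-R^*$.*

*(ii) If $\nu<2R^*$, then $\phi_m^*\ge0$ for all large $m$, and $\phi_m^*\to0$.*

*Proof:* For $\alpha\ge0$ we have $F_m\ge\nu\alpha$. For $\alpha<0$, let $\bar g$ be $g/|\alpha|$ clipped to $[-1,1]$. Then
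$$[-yg-\alpha]^+\ge\int_\alpha^{-\alpha}\mathbf 1\{-yg>t\}\,dt=|\alpha|(1-y\bar g).$$
By (1),
$$E[1-y\bar g]=2R^*+E[(1-2\varepsilon)(1-h_B\bar g)]\ge R^*+R[\mathrm{sign}(g)].$$
Hence
$$F_m(g,\alpha)\ge|\alpha|\,\big(R^*+R[\mathrm{sign}(g)]-\nu-2\Delta_m\big),\qquad\alpha<0.\tag{5}$$
This gives the error bound in (i) and the sign in (ii).

If $\nu>2R^*$, approximating $h_B$ in $L^1(\mu)$ gives a nonconstant polynomial $p$ with $E[1-yp]^+<\nu$. Then $F_m(p,-1)<0$ for large $m$, and rescaling makes this point feasible.

Finally, let $D=\max_\chi\|\boldsymbol x\|$, let $u$ be the first attribute, and let $j\in\{d-1,d\}$ be odd. The polynomial $T_j(u/D)$ is bounded by 1 on χ. Its linear coefficient is $\pm j/D$, so its norm (3) is at least $j/(D\sqrt d)$. Normalizing it and taking $\alpha=0$ gives $\nu\phi_m^*\le D\sqrt d/(d-1)$. ∎

From now on, $0<\nu<2R^*$.

## 3 Generalization Error for General Distributions

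This section applies to any sequence of KKT points of (4) whose objective values tend to zero. It therefore covers global minimizers, and also local minimizers reached by descent from the polynomial used in the last proof.

### 3.1 Balance of Margin Errors

At a KKT point $(g,\alpha)$ there are multipliers $\lambda_i$ and ξ such that
$$\mathbf 1\{-y_ig(\boldsymbol x_i)>\alpha\}\le\lambda_i\le\mathbf 1\{-y_ig(\boldsymbol x_i)\ge\alpha\},\qquad\frac1m\sum_{i\in M}\lambda_i=\nu,$$
$$-\frac1m\sum_{i\in M}\lambda_iy_ip(\boldsymbol x_i)=\xi\langle g,p\rangle_d\quad\text{for all }p\in\Pi_d.\tag{6}$$
Here $\langle\cdot,\cdot\rangle_d$ is the bilinear form of (3). Taking $p=g$ shows that $\xi=F_m(g,\alpha)$. Thus a small β-CVaR forces the two classes to contribute equally many margin errors in every region.

**Proposition 3.1** *Suppose that $\Delta_m\to0$ and that $(g_m,\alpha_m)$ are KKT points with $F_m(g_m,\alpha_m)\to0$. Suppose that, along a subsequence,*
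$$\mathbf 1\{-h_Bg_m>\alpha_m\}\to a_1,\qquad\mathbf 1\{h_Bg_m>\alpha_m\}\to a_2$$
*weakly in $L^2(\mu)$. Then*
$$(1-\varepsilon)a_1=\varepsilon a_2\quad\text{a.e.},\qquad 2E[\varepsilon a_2]=\nu.\tag{7}$$

*Proof:* Since $g_m$ is nonconstant, $P\{-yg_m=\alpha_m\}=0$. So at most $2m\Delta_m$ examples satisfy this equality. Fix a polynomial $p$ with $|p|\le1$ on χ. Writing $yp=-1+\int_{-1}^1\mathbf 1\{yp>t\}\,dt$, we get
$$\Big|\frac1m\sum_{i\in M}\lambda_iy_ip(\boldsymbol x_i)-E[yp\,\mathbf 1\{-yg_m>\alpha_m\}]\Big|\le5\Delta_m.$$
The sample mean tends to zero by (6), because $\|p\|_d$ is nonincreasing in $d$. Therefore $E[p\,h_B\{(1-\varepsilon)a_1-\varepsilon a_2\}]=0$ for all polynomials $p$, which proves the first identity. In the same way, $\frac1m\sum_i\lambda_i=\nu$ gives $E[(1-\varepsilon)a_1+\varepsilon a_2]=\nu$. ∎

### 3.2 Sign of β-VaR and Nearest Neighbor Error

**Theorem 3.2** *Almost surely, every sequence of KKT points $(g_m,\alpha_m)$ with $F_m(g_m,\alpha_m)\to0$ has the following properties, where $h_m=\mathrm{sign}(g_m)$.*

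*(i) If $\nu>R_{NN}$, then $\alpha_m<0$ for large $m$, and $\limsup R[h_m]\le(\nu+R_{NN})/2$.*

*(ii) If $\nu<R_{NN}$, then $\alpha_m>0$ for large $m$, and $\liminf R[h_m]\ge(\nu+R_{NN})/2$.*

*(iii) If $\nu=R_{NN}$ and $\varepsilon>0$ a.e., then $R[h_m]\to R_{NN}$. Moreover, $\mu(S\cap\{h_m=1\})\to\int_S\eta\,d\mu$ for every Borel set $S$.*

*(iv) If $\varepsilon<1/2$ a.e., then $\liminf R[h_m]>R^*$.*

*Proof:* Every subsequence has a further subsequence on which either $\alpha_m\le0$ throughout or $\alpha_m\ge0$ throughout, the limits $a_1,a_2$ exist, and $\mathbf 1\{h_m\ne h_B\}$ has a weak limit $c$. Put $t=a_1+a_2-1$. By (7) and (1),
$$a_1=\varepsilon(1+t),\qquad\nu-R_{NN}=2E[\varepsilon(1-\varepsilon)t],\qquad\lim R[h_m]-R_{NN}=E[(1-2\varepsilon)(c-\varepsilon)].$$

If $\alpha_m\le0$, comparing the three indicators gives $1-a_2\le c\le a_1$. Hence $t\ge0$, $\nu\ge R_{NN}$, and
$$\lim R[h_m]-R_{NN}\le E[(1-2\varepsilon)\varepsilon t]\le(\nu-R_{NN})/2.$$
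If $\alpha_m\ge0$, then $a_1\le c\le1-a_2$, and all these inequalities are reversed. This proves (i) and (ii).

In case (iii), $t$ has one sign and $E[\varepsilon(1-\varepsilon)t]=0$. So $t=0$ and $c=\varepsilon$ a.e., which gives both claims.

In case (iv), $\lim R[h_m]=R^*$ would force $c=0$ a.e. Then $a_2=1$ a.e. or $a_1=0$ a.e. By (7), $\nu=2R^*$ or $\nu=0$, a contradiction. ∎

Part (iii) says that β-SVC predicts each label with local frequency equal to its conditional probability, as the nearest neighbor rule does. In our setting, parts (i) and (ii) sharpen the leading term $1-\beta$ of both bounds of [16, 17].

## 4 Exact Limit of Generalization Error

Let $\omega(du)=du/(\pi\sqrt{1-u^2})$ be the arcsine distribution on $[-1,1]$, and let $Z\sim\omega$ be independent of all other variables. Write $\boldsymbol x=(u,\boldsymbol v)$ with $\boldsymbol v\in\mathbb R^{n-1}$. We assume the following.

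- **(A1)** $u$ and $\boldsymbol v$ are independent. The law of $u$ is $q\,\omega$. The law $\mu'$ of $\boldsymbol v$ has a density bounded away from zero on $[-L,L]^{n-1}$ for some $L>1$.
- **(A2)** ε depends only on $u$, and $\int\log(q\varepsilon)\,d\omega>-\infty$ (Szegő's condition).
- **(A3)** $K_d^2\,r/m\to0$, where $K_d=\sup_{0\ne g\in\Pi_d}(E[g^2])^{1/2}/E[\varepsilon|g|]$.

For $n=1$, (A1) and (A2) ask only for a density on $[-1,1]$ and Szegő's condition. For $n>1$, $u$ is the attribute with the narrowest range. The Bayes rule is arbitrary in either case.

Since $K_d$ is finite, (A3) holds whenever $d$ grows slowly enough. On a box, polynomials of degree $d$ satisfy the Nikolskii inequality $\|g\|_\infty\le C(d+1)^n\|g\|_2$. So if μ has a density bounded above and away from zero on a box, and ε is bounded away from zero, then $K_d=O(d^n)$ and $d^{3n}=o(m)$ suffices.

We put $\rho=\omega\otimes\mu'$, so that $\mu=q\rho$.

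### 4.1 Amplitude and Offset

We shall show that, after rescaling, the values of $h_Bg$ near $\boldsymbol x$ are distributed as $B(u)+A(u)Z$. The amplitude $A$ and the offset $B$ are determined by one scalar equation. For $a_2\in(0,1]$, set
$$a_1=\frac{\varepsilon a_2}{1-\varepsilon},\qquad W=\frac q\pi\big\{(1-\varepsilon)\sin\pi a_1+\varepsilon\sin\pi a_2\big\}.$$
For $\tau\in\mathbb R$, let $a_2(u)$ be the maximizer of $\log W-2\tau q\varepsilon a_2$. Choose τ so that $2E[\varepsilon a_2]=\nu$, and define
$$A=1/W,\qquad B=A\cos\pi a_1-\tau,\qquad\ell_*=\exp\int\log A\,d\omega.\tag{8}$$
For functions $\tilde A,\tilde B$ of $\boldsymbol x$, let
$$J(\tilde A,\tilde B)=\nu\tau+E[-y(\tilde B+\tilde AZ)-\tau]^+.$$

**Proposition 4.1** *The number τ exists and is unique. Moreover, $0<a_1<1$, $B\ge0$, $\log A\in L^1(\omega)$, and $J(A,h_BB)=1$.*

*Proof:* The function $\log W$ is strictly concave in $a_2$ and tends to $-\infty$ at 0. So the maximizer is unique, has $W>0$, and is characterized by
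$$A(\cos\pi a_1+\cos\pi a_2)\ge2\tau,\quad\text{with equality if }a_2<1.\tag{9}$$
As τ runs over $\mathbb R$, the maximizer decreases continuously from 1 to 0, and strictly so where it is below 1. Since $0<\nu<2E[\varepsilon]$, exactly one τ works.

We have $a_1\le a_2$, and $a_1=1$ would give $W=0$. By (9), $2B\ge A(\cos\pi a_1-\cos\pi a_2)\ge0$. Comparison with $a_2=1/2$ gives
$$\log(q\varepsilon/\pi)-|\tau|q\le\log W\le q,$$
so $\log A$ is integrable by (A2).

Finally, $E[Z-\cos\pi a]^+=\pi^{-1}\sin\pi a-a\cos\pi a$. For fixed $u$, (8) and (9) therefore yield
$$E[-B-AZ-\tau]^+=\frac A\pi\sin\pi a_1-a_1(B+\tau),\qquad E[B+AZ-\tau]^+=\frac A\pi\sin\pi a_2+a_2(B-\tau).$$
The second formula also holds for $a_2=1$, since then $B-\tau\ge A$. Their sum with weights $q(1-\varepsilon)$ and $q\varepsilon$ is $1-2\tau q\varepsilon a_2$, whose ω-integral is $1-\nu\tau$. ∎

### 4.2 Kernel Norm and Leading Coefficient

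For $g\in\Pi_d$, write $g=\sum_{l=0}^dT_{d-l}(u)\,p_l(\boldsymbol v)$. Then $\deg p_l\le l$, so $\ell(g):=p_0$ is a number. Put $N_d=\|T_d(u)\|_d\ge2^{d-1}$. The next proposition shows that the constraint in (4) asymptotically fixes this one coefficient.

**Proposition 4.2** *Every $g\in\Pi_d$ satisfies*
$$\big|\,\|g\|_d/N_d-|\ell(g)|\,\big|\le Cd^{-1/2}E[\varepsilon|g|].$$

*Proof:* Let $[\,\cdot\,]_d$ be the norm obtained by including $\gamma=0$ in (3). It is nonincreasing in $d$. Let $f$ be a polynomial of degree at most $j$ in one variable, and let $p$ have degree at most $d-j$ in the others. The identity $\binom d{(i,\gamma)}=\binom di\binom{d-i}\gamma$ gives
$$[fp]_d\le[f]_d\,[p]_{d-j}.\tag{10}$$

*Step 1.* The coefficient $t_{jk}$ of $u^{j-2k}$ in $T_j$ satisfies $|t_{jk}|\le2^{j-2k}\binom{j-k}k$. Since
$$\binom{j-k}k^2\le\binom jk\binom{j-k}k=\binom{2k}k\binom j{2k},$$
we have $t_{jk}^2\le4^{j-k}\binom j{j-2k}$. Also $\binom di\ge\frac d{d-i}\binom ji$ for $i\le j<d$. Hence, for $1\le l\le d$,
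$$[T_{d-l}]_d^2\le\sum_k4^{d-l-k}\,\frac{l+2k}d\le C\,4^{d-l}\,\frac ld.\tag{11}$$

*Step 2.* The same bound on $t_{jk}$ gives $[T_j(\cdot/L)]_j^2\le(j+1)\kappa_0^{2j}$, where $\kappa_0=\max\{2/L,\sqrt2\}<2$. Expand $p_l$ in products of the polynomials $T_j(v_i/L)$. There are at most $(l+1)^n$ terms. By (A1) and the Nikolskii inequality, each coefficient is bounded by
$$C\sup_{[-L,L]^{n-1}}|p_l|\le C(l+1)^{2n}E|p_l|.$$
Fixing $\kappa\in(\kappa_0,2)$ and using (10), we obtain
$$[p_l]_l\le C\kappa^lE|p_l|.\tag{12}$$

*Step 3.* For fixed $\boldsymbol v$, consider the polynomial $H(\zeta)=2\zeta^dg((\zeta+\zeta^{-1})/2,\boldsymbol v)$. Its coefficient of $\zeta^l$ is $p_l(\boldsymbol v)$ for $l<d$, and $2p_d(\boldsymbol v)$ for $l=d$.

By (A2), there is a zero-free outer function $O$ in the Hardy space $\mathcal H^1$ of the disc with $|O(e^{i\theta})|=(q\varepsilon)(\cos\theta)$. The $\mathcal H^1$ norm of $HO$ is $2\int q\varepsilon|g|\,d\omega$. Fix $s\in(\kappa/2,1)$. On $|\zeta|=s$, the function $|HO|$ is at most this norm divided by $1-s$, and $|O|$ is bounded away from zero. Cauchy's estimate and integration over $\boldsymbol v$ give
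$$E|p_l|\le Cs^{-l}E[\varepsilon|g|].\tag{13}$$

Combining (10)–(13), we have
$$\|g-\ell(g)T_d\|_d\le C\,2^dd^{-1/2}E[\varepsilon|g|]\sum_{l\ge1}\sqrt l\,\Big(\frac\kappa{2s}\Big)^l.$$
The series converges, and $N_d\ge2^{d-1}$. ∎

### 4.3 Lower Bound for β-CVaR

For a probability measure σ on $\mathbb R$ with finite mean, define
$$V_\sigma(c)=\int\log(2|z-c|)\,d\sigma(z),\qquad\mathcal A(\sigma)=\exp\inf_{\mathrm{Im}\,c>0}V_\sigma(c).$$
The quantity $\mathcal A(\sigma)$ is invariant under translation and reflection, and is homogeneous under dilation. By monotone convergence, $V_\sigma\ge\log\mathcal A(\sigma)$ also on the real line.

We use two classical facts [12]. First, $G:=V_\omega$ equals $\log|\zeta+\sqrt{\zeta^2-1}|$, which is nonnegative on $\mathbb C$ and vanishes exactly on $[-1,1]$. Second,
$$E[T_k(Z)\log(2|\zeta-Z|)]=-T_k(\zeta)/k,\qquad\zeta\in[-1,1],\ k\ge1.\tag{14}$$

For equilibrium measures of compact sets, the following inequality is contained in [2, Theorem 1]. We need it for arbitrary measures, together with its equality case. The mixture of arcsine laws in the proof is an asymmetric form of the Ullman distribution [12].

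**Proposition 4.3** *For $t\in\mathbb R$ and $a\in(0,1]$,*
$$\int\big\{[z-t]^+-a(z-t)\big\}\,d\sigma(z)\ge\mathcal A(\sigma)\,\frac{\sin\pi a}\pi.$$
*If equality holds with $a<1$ and $\mathcal A(\sigma)>0$, then σ is the law of $t+\mathcal A(\sigma)(Z-\cos\pi a)$.*

*Proof:* The integrand is nonnegative, so we may assume $a<1$, $t=0$ and $\mathcal A(\sigma)=1$. Put $c_0=\cos\pi a$, $Y=Z-c_0$ and $I=[-1-c_0,1-c_0]$. For $z>0$, substitution and integration by parts give
$$\int_0^\infty G(c_0+z/s)\,ds=z\int_1^\infty\frac{d\zeta}{(\zeta-c_0)\sqrt{\zeta^2-1}}=\frac{\pi(1-a)z}{\sin\pi a}.$$
For $z<0$, the first integral similarly equals $\pi a|z|/\sin\pi a$. Let $S$ be uniform on $(0,1)$ and independent of $Y$. For every real $z$,
$$1+E\log(2|z-SY|)=\int_0^1G(c_0+z/s)\,ds\le\frac\pi{\sin\pi a}\big([z]^+-az\big),$$
with equality exactly when $z\in I$. Integrating against σ and using $V_\sigma(SY)\ge0$ proves the inequality.

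Equality forces $\sigma(I)=1$ and $V_\sigma(SY)=0$ almost surely. Since $SY$ has a positive density in the interior of $I$, also $V_\sigma(Y)=0$ almost surely. Multiplying by $T_k(Z)$ and using (14) gives $\int T_k(z+c_0)\,d\sigma=0$ for all $k\ge1$. Thus σ is the law of $Y$. ∎

We describe oscillation by the fundamental theorem on Young measures [9, Section 3]. It states that a sequence of real functions $g_j$, bounded in ρ-probability, has a subsequence generating probability measures $\sigma_{\boldsymbol x}$ in the following sense. Let $\Psi(\boldsymbol x,z)$ be measurable in $\boldsymbol x$, continuous in $z$ and bounded below. Then
$$\liminf\int\Psi(\boldsymbol x,g_j)\,d\rho\ge\iint\Psi(\boldsymbol x,z)\,d\sigma_{\boldsymbol x}(z)\,d\rho.$$
If the functions $\Psi(\boldsymbol x,g_j)$ are uniformly integrable, the integrals converge to the right-hand side.

**Proposition 4.4** *Let $g_j\in\Pi_{d_j}$, where $d_j\to\infty$, $|\ell(g_j)|\to\ell_*$ and $\sup_jE[\varepsilon|g_j|]<\infty$. If $g_j$ generates $(\sigma_{\boldsymbol x})$, then*
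$$\int\log\mathcal A(\sigma_{\boldsymbol x})\,d\rho\ge\log\ell_*.$$

*Proof:* Taking $\Psi=q\varepsilon|z|$ shows that almost every $\sigma_{\boldsymbol x}$ has finite mean. By (A2), the inequality
$$\log(1+|g_j|)\le\log(1+q\varepsilon|g_j|)+[-\log(q\varepsilon)]^+$$
shows that $\log(1+|g_j|)$ is uniformly integrable. In particular, $\iint\log(1+|z|)\,d\sigma_{\boldsymbol x}\,d\rho<\infty$.

Let $c(\boldsymbol x)$ be a complex polynomial with positive imaginary part on χ. For $d_j>\deg c$ and fixed $\boldsymbol v$, we can factor
$$2(g_j-c)=\ell(g_j)\prod_{k=1}^{d_j}2(u-\zeta_k).$$
Since $G\ge0$, it follows that $\int\log(2|g_j-c|)\,d\rho\ge\log|\ell(g_j)|$. Passing to the limit,
$$\int V_{\sigma_{\boldsymbol x}}(c(\boldsymbol x))\,d\rho\ge\log\ell_*.\tag{15}$$

Now let $c$ be measurable with finitely many values, all in the open upper half-plane. It is an a.e. limit of polynomials that are uniformly bounded on χ and have imaginary parts uniformly bounded away from zero there. By dominated convergence, (15) holds for such $c$ as well.

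Take a dense sequence $c_1,c_2,\dots$ in the upper half-plane, and choose at each $\boldsymbol x$ the best of its first $N$ terms. This gives $\int\min_{k\le N}V_{\sigma_{\boldsymbol x}}(c_k)\,d\rho\ge\log\ell_*$. Each $V_{\sigma_{\boldsymbol x}}$ is continuous in the open half-plane, so the claim follows by monotone convergence. ∎

### 4.4 Upper Bound for β-CVaR and Limit of Test Error

The matching upper bound adds an offset to the classical Bernstein–Szegő construction [15].

**Proposition 4.5** *We have*
$$\limsup_{d\to\infty}\ \inf\{F(g,\alpha):g\in\Pi_d,\ \alpha\in\mathbb R,\ \|g\|_d=\ell_*N_d\}\le1.$$

*Proof:* Fix $\delta>0$. Replace $(A,B)$ by $(1,0)$ on the set where $|\log A|>N$. Then $\log A$ and $B$ become bounded. As $N\to\infty$, this changes $J(A,h_BB)=1$ and $\int\log A\,d\omega$ by amounts tending to zero.

Next approximate the truncated functions $\log A$ and $h_BB$, boundedly and a.e., by polynomials $\sum_kb_kT_k(u)$ and $p(\boldsymbol x)$. Let $Q(\zeta)=\sum_kQ_k\zeta^k$ be a Taylor polynomial of $\exp\sum_kb_k\zeta^k$ of high order, and set $\tilde A(\cos\theta)=|Q(e^{i\theta})|$. Then $\tilde A$ is uniformly close to $\exp\sum_kb_kT_k$, and $\log Q_0=\int\sum_kb_kT_k\,d\omega$. By dominated convergence, these choices can be made so that
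$$J(\tilde A,p)\le1+\delta,\qquad Q_0\ge\ell_*/(1+\delta).$$

For large $d$, define
$$g_d=p+\sum_kQ_kT_{d-k}(u)=p+\mathrm{Re}\big(e^{-id\theta}Q(e^{i\theta})\big),\qquad u=\cos\theta.$$
Fejér's lemma says that, as $j\to\infty$, the integral of $\Psi(\theta,j\theta)$ converges to the integral of the average of Ψ over its second argument. It applies when Ψ is continuous and periodic in that argument and is dominated by an integrable function of θ. Hence $F(g_d,\tau)\to J(\tilde A,p)$.

The $g_d$ are uniformly bounded on χ, so Proposition 4.2 gives $\|g_d\|_d/N_d\to Q_0$. Since $F$ is positively homogeneous, rescaling $(g_d,\tau)$ bounds the limsup by $(1+\delta)^2$. ∎

**Theorem 4.6** *Assume (A1)–(A3) and $0<\nu<2R^*$. Let $(g_m,\alpha_m)$ be optimal solutions of β-SVC (4). Then, in probability,*
$$R[\mathrm{sign}(g_m)]\ \to\ R_\infty(\nu):=R^*+\frac1\pi E\big[(1-2\varepsilon)\arccos\min\{1,B/A\}\big].\tag{16}$$
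*Moreover, $\nu\ell_*N_d\,\phi_m^*\to1$ and $\alpha_m/\phi_m^*\to\nu\tau$ in probability.*

*Proof:* *Step 1: passage to the distribution $P$.* The proof of (5) gives $F\ge\min\{\nu,2R^*-\nu\}|\alpha|$. Also $F\ge\nu\alpha+E[\varepsilon(|g|-|\alpha|)]$. Therefore
$$|\alpha|+E[\varepsilon|g|]\le C\,F(g,\alpha).\tag{17}$$
On $\{F\le1\}$ we thus have $|\alpha|\le C$ and $(E[g^2])^{1/2}\le CK_d$. Symmetrization, the contraction principle [8], and expansion in an orthonormal basis of $\Pi_d\subset L^2(\mu)$ give
$$E\sup_{F\le1}|F_m-F|\le C(K_d\sqrt r+1)/\sqrt m\to0.$$
By homogeneity, $|F_m-F|\le\delta_mF$ on $\Pi_d\times\mathbb R$, where $\delta_m\to0$ in probability. By the subsequence criterion, it suffices to consider deterministic sequences with $\delta_m\to0$ and to prove the claims along a further subsequence.

Multiply $(g_m,\alpha_m)$ by $\ell_*N_d$, keeping the same names. Optimality and Proposition 4.5 give $\limsup F(g_m,\alpha_m)\le1$. By (17), $\alpha_m$ and $E[\varepsilon|g_m|]$ are bounded, and Proposition 4.2 gives $|\ell(g_m)|\to\ell_*$.

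Pass to a subsequence on which $\alpha_m\to\alpha$ and $g_m$ generates a Young measure. Let $\sigma_{\boldsymbol x}$ be the corresponding measures for $h_Bg_m$. They differ from those for $g_m$ only by reflections, so Proposition 4.4 applies to them.

*Step 2: the lower bound is attained.* Apply Proposition 4.3 with $t=\alpha$ twice: to the reflection of $\sigma_{\boldsymbol x}$ with $a=a_1$, and to $\sigma_{\boldsymbol x}$ with $a=a_2$. Add the results with weights $q(1-\varepsilon)$ and $q\varepsilon$. The means cancel because $(1-\varepsilon)a_1=\varepsilon a_2$, and we obtain
$$q\int\big\{(1-\varepsilon)[-z-\alpha]^++\varepsilon[z-\alpha]^+\big\}\,d\sigma_{\boldsymbol x}\ge\frac{\mathcal A(\sigma_{\boldsymbol x})}A-2\alpha q\varepsilon a_2.\tag{18}$$
Integrate this against ρ and use $2E[\varepsilon a_2]=\nu$. Since $F$ is Lipschitz in α, lower semicontinuity, Jensen's inequality and Proposition 4.4 give
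$$1\ge\liminf F(g_m,\alpha_m)\ge\int\frac{\mathcal A(\sigma_{\boldsymbol x})}A\,d\rho\ge\exp\int\log\frac{\mathcal A(\sigma_{\boldsymbol x})}A\,d\rho\ge1.$$
Hence $F(g_m,\alpha_m)\to1$, $\mathcal A(\sigma_{\boldsymbol x})=A$ a.e., and (18) is an equality a.e.

*Step 3: identification of the limit.* Since $0<a_1<1$, the equality case of Proposition 4.3 shows that $\sigma_{\boldsymbol x}$ is the law of $A\cos\pi a_1-\alpha+AZ$.

The set $\{a_2<1\}$ has positive measure because $\nu<2R^*$. On this set, $\sigma_{\boldsymbol x}$ is also the law of $\alpha-A\cos\pi a_2+AZ$. Comparing the means and using (9) gives $\alpha=\tau$. Therefore $\sigma_{\boldsymbol x}$ is the law of $B+AZ$ for almost every $\boldsymbol x$.

This law has no atoms, and it assigns probability $\pi^{-1}\arccos\min\{1,B/A\}$ to $(-\infty,0)$. Approximating the indicator in (1) from above and below by continuous functions proves (16). The other two claims restate $F_m(g_m,\alpha_m)\to1$ and $\alpha_m\to\tau$ in the original scale. ∎

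The formula gives a simple description of the range in which β-VaR is positive.

**Proposition 4.7** *Under (A1) and (A2), $R_\infty(\nu)$ increases continuously from $R_{NN}$ to $1/2$ as ν decreases from $R_{NN}$ to 0.*

*Proof:* At $\tau=0$, (9) gives $a_1=\varepsilon$ and $a_2=1-\varepsilon$, so $\nu=R_{NN}$. As τ increases to ∞, the sum $s=a_1+a_2$ decreases continuously from 1 to 0, and ν decreases to 0. In this range (9) is an equality, so
$$\frac BA=\frac{\cos\pi a_1-\cos\pi a_2}2=\sin\frac{\pi s}2\,\sin\frac{\pi(1-2\varepsilon)s}2.$$
This decreases from $\cos\pi\varepsilon$ to 0. Substitution in (16) completes the proof. ∎

## 5 Numerical Example

Let $q=1$ and let $\varepsilon<1/2$ be constant. Then $a_2=\nu/(2\varepsilon)$ and $a_1=\nu/(2(1-\varepsilon))$, and (16) becomes (2). This holds in any dimension under (A1), even when the attribute $u$ is irrelevant to the label. Table 2 lists values computed from the formula.

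Table 2: Limit of test error for $\varepsilon=0.1$, where $R^*=0.1$, $R_{NN}=0.18$ and $\bar\beta\to0.8$

| β | ↓ 0.80 | 0.81 | 0.82 | 0.85 | 0.90 | 0.95 | ↑ 1 |
|---|---|---|---|---|---|---|---|
| $R_\infty$ | 0.163 | 0.166 | 0.180 | 0.248 | 0.369 | 0.463 | 0.500 |

By Proposition 2.1, the asymptotic error approaches 0.1 as β increases to 0.8 from the convex side. It therefore jumps to 0.163 when the problem becomes nonconvex.

The loss can be large even with very little noise. Since $1-\beta$ controls the fraction of margin errors, one might set it equal to the noise rate ε. For that choice, (2) tends to $\pi^{-1}\arccos(1/2)=1/3$ as $\varepsilon\to0$, while the Bayes error tends to zero.

## 6 Concluding Remarks

We have identified the two thresholds of β-SVC for polynomial kernels of high degree. The minimum β-CVaR changes sign at $1-\beta=2R^*$, and β-VaR changes sign at $1-\beta=R_{NN}$. Their order, which reflects the inequality between VaR and CVaR, is the Cover–Hart inequality.

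For noisy data, no fixed parameter inside the nonconvex range reaches the Bayes error, whereas the convex range comes arbitrarily close to it. This does not conflict with the gains reported in [10, 16] for linear and quadratic kernels. It shows that, for fixed β, such gains over tuned ν-SVC disappear as the degree and the sample size grow.

Theorem 3.2 requires no structure of the distribution beyond a compactly supported density, but the exact formula uses (A1) and (A2) and concerns global minimizers. We have not determined the full error curve for dependent attributes, or when several attributes share the narrowest range. In the latter case, more than one leading coefficient contributes to the kernel norm.
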